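# A Short Proof of the Time Bounds for Unimodal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stout showed that a unimodal regression of $n$ weighted points, given in order of their independent variable, can be found with $\Theta(n)$ real operations for the $L_2$ metric and $\Theta(n\log n)$ for the $L_1$ metric. We give a short, self-contained proof of this theorem and of the prefix isotonic regression theorems behind it. Each data point adds sand to a pile and then removes a fixed amount from the top. One charging argument, consisting of two inequalities, shows that this process yields an isotonic regression of every prefix, and its error, for both metrics. The resulting programs are essentially known ones, using a stack for $L_2$ and an ordinary heap for $L_1$. The contribution is the proof, which uses no pooling theorem, weighted medians, dynamic programming, or convex analysis.

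**Keywords and phrases:** unimodal regression, prefix isotonic regression, least squares, median regression, charging argument

## 1 Introduction

Let $(x_i,y_i,w_i)$, $i=1,\ldots,n$, be real data with $x_1<\cdots<x_n$ and weights $w_i\ge 0$, and let $p\in\{1,2\}$. Following [8], the *norm* of a fit $z_1,\ldots,z_n$ is

$$\sum_{i=1}^n w_i\,|y_i-z_i|^p. \tag{1}$$

An $L_p$ *increasing isotonic regression* is a fit of least norm among those with $z_1\le\cdots\le z_n$. A decreasing one is defined symmetrically. An $L_p$ *unimodal regression* is a fit of least norm among those with

$$z_1\le\cdots\le z_m\ge\cdots\ge z_n$$

for some $m$. The mode $m$ is not given in advance.

The main theorem of Stout [8] is that a unimodal regression can be found in $\Theta(n)$ time for $p=2$ and $\Theta(n\log n)$ time for $p=1$. Section 2 reviews the known proofs and says what we take from them. Section 3 describes the sand pile and proves our only lemma. Sections 3.1 and 3.2 show how to store the pile for $L_2$ and $L_1$. Section 4 deduces the theorem, and Section 5 explains where the pile comes from.

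As in [8], the data arrive sorted by $x_i$, and an arithmetic operation or comparison on reals takes unit time. The $\Theta$ bounds are worst-case running times of the stated algorithms.

## 2 Previous Work

A unimodal fit is an increasing fit of a prefix followed by a decreasing fit of the rest. The task is therefore to find the optimal norms of all prefixes in a single pass. For $L_2$, Bro and Sidiropoulos [4] showed that unimodal regression is no harder than two isotonic regressions. Stout [8, 9] formulated the prefix problem and solved it for both metrics. His proof cites the theorem that pooling adjacent violators (PAV) [1] gives an optimal fit. It then maintains the mean or weighted median of each level set as the sets merge. For $L_1$, the algorithm in [8] does this with mergeable heaps and a look-ahead rule.

The simplest earlier treatment we know, and the closest to ours, is Rote's [7], which needs only a priority queue for $L_1$. It regards the optimal norm of a prefix as a function of the last fitted value. One derives a recurrence for these functions, shows inductively that they are convex and piecewise linear, encodes them by breakpoints, and checks that the queue operations carry out the recurrence. For $L_2$ the functions are piecewise quadratic instead. Yu, Chen and Li [11] develop this approach for general convex losses, and in programming contests it is called the slope trick [10].

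We claim no new algorithm. Our $L_1$ loop is a form of Rote's, and recovering the fit by running minima is also taken from [7]. Our $L_2$ loop is a form of left-to-right PAV. What changes is the proof of optimality. We compare the output directly with an arbitrary competing fit, so there is no sequence of functions to analyze and no structure theorem for level sets. The comparison is the same for both metrics, and it also gives the optimal norms needed to locate the mode.

This comparison is an explicit instance of weak duality and complementary slackness, which are classical in isotonic regression [2, 3]. For unit weights, viewing the $L_1$ dual as a pairing of earlier points with later ones is folklore. Writing a loss as an integral of elementary losses is also standard, and is applied to isotonic regression in [6]. None of these results is assumed below. The only outside fact we use is that a binary heap of at most $n$ items supports insertion and removal of a maximum in $O(\log n)$ time [5].

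## 3 Prefix Isotonic Regression

The *prefix problem* is to find, for every $m$, the norm of an increasing isotonic regression of the first $m$ points, and to store enough to recover such a regression in $\Theta(m)$ time.

We may assume that $0\le y_i\le 1$. An increasing affine change of scale achieves this in linear time, carries regressions to regressions, and multiplies all norms by a known constant. We then need only consider fits with values in $[0,1]$, since clipping a fit to this interval preserves its order constraints and does not increase its norm.

Give point $i$ a *batch* of sand of mass $2w_i$, in which each grain has a height $h\in[0,1]$, and a *quota* $r_i$:

| metric | heights in batch $i$ | quota $r_i$ |
|---|---|---|
| $L_1$ | all equal to $y_i$ | $w_i$ |
| $L_2$ | spread uniformly over $[0,1]$ | $2w_i(1-y_i)$ |

Formally, a batch is a copy of the interval $0\le s\le 1$ with measure $2w_i\,ds$, and grain $s$ has height $y_i$ for $L_1$ and $s$ for $L_2$. The batch is empty if $w_i=0$. Integrals over sand are taken with respect to mass, and all sets of grains that arise can be taken to be finite unions of intervals.

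The table is chosen so that, for $0\le t\le 1$,

$$w_i|y_i-t|^p \;=\; w_iy_i^p+r_i\,t-\int_{\text{batch } i}\min(h,t). \tag{2}$$

For $p=1$ this is the identity $|y-t|=y+t-2\min(y,t)$. For $p=2$ it follows from $2\int_0^1\min(h,t)\,dh=2t-t^2$.

```
pile = empty
do i = 1, n
    add batch i to the pile
    remove the highest sand from the pile, of total mass r_i
    cut(i) = a height in [0,1] such that
        sand just removed ≥ cut(i) ≥ sand left in the pile
    energy(i) = integral of h over the pile
enddo
```

**Figure 1: Prefix Isotonic Regression**

The algorithm is in Figure 1, where ties are broken arbitrarily. The quota can always be met because $0\le r_i\le 2w_i$.

**Lemma 1** *For $p\in\{1,2\}$, data values in $[0,1]$, and every $m\le n$, the fit*

$$\hat y_j=\min\{\mathrm{cut}(j),\ldots,\mathrm{cut}(m)\},\qquad j=1,\ldots,m,$$

*is an $L_p$ increasing isotonic regression of the first $m$ points. Its norm is*

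$$\sum_{i=1}^m w_iy_i^p-\mathrm{energy}(m). \tag{3}$$

*Proof:* Stop the algorithm after step $m$, and let $0\le z_1\le\cdots\le z_m\le 1$. Sum (2) over $i\le m$, with $t=z_i$. Step $i$ removes mass $r_i$, so the term $r_iz_i$ is the integral of $z_i$ over the sand removed at that step. Hence the norm of $z$ is $\sum_{i\le m}w_iy_i^p$ plus the integral, over the first $m$ batches, of the following charge. A grain of height $h$ from batch $j$ is charged

$$
\begin{aligned}
z_k-\min(h,z_j)\;&\ge\;0 &&\text{if it was removed at step } k,\\
-\min(h,z_j)\;&\ge\;-h &&\text{if it is still in the pile.}
\end{aligned}
\tag{4}
$$

The first inequality holds because $j\le k$. Integrating (4) shows that the norm of $z$ is at least (3).

The fit $\hat y$ is nondecreasing and lies in $[0,1]$, so it suffices to show that it gives equality in (4). A grain removed at step $k$ survived steps $j,\ldots,k-1$, so

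$$\hat y_k\le \mathrm{cut}(k)\le h, \qquad h\le\mathrm{cut}(i)\quad\text{for } j\le i<k.$$

Thus $\hat y_j=\hat y_k\le h$, and its charge is $0$. A grain still in the pile survived steps $j,\ldots,m$. Thus $h\le\hat y_j$, and its charge is $-h$. □

This settles optimality for both metrics. Each norm (3) takes constant time, given a running sum of $w_iy_i^p$. The fit is recovered in $\Theta(m)$ time by setting $\hat y_m=\mathrm{cut}(m)$ and $\hat y_j=\min\{\mathrm{cut}(j),\hat y_{j+1}\}$ for $j=m-1,\ldots,1$.

It remains to store the pile. We use records $(b,c)$, each describing a portion of sand with energy $cb^p/p$. The total energy is updated in constant time whenever a record is pushed or popped. If $w_i=0$ we leave the pile alone and set $\mathrm{cut}(i)=1$, so the steps below assume $w_i>0$.

### 3.1 $L_2$ Prefix Isotonic Regression

Here a record $(b,c)$ is a *slab*: sand of constant density $c>0$ on the heights $[0,b]$. A new batch is the slab $(1,2w_i)$. The slabs are kept on a stack in order of height, with the tallest on top. To remove the highest sand, we shave down the tallest slab. Whenever it becomes level with the next one, we join the two by adding their densities. Figure 2 does this.

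```
{top: height of the top slab on the stack, or 0 if there is none}
{r: mass still to be removed}

b = 1;  c = 2w_i;  r = r_i
while (r > c·(b − top)) do
    (b′,c′) = pop
    r = r − c·(b − b′)
    b = b′;  c = c + c′
endwhile
cut(i) = b − r/c
push (cut(i), c)
```

**Figure 2: Step $i$ for $L_2$**

If the stack is empty, the slab in hand is the whole pile. Its mass $cb$ is then at least the unmet quota $r$, so the loop stops. On exit, $\mathrm{top}\le\mathrm{cut}(i)\le b$. Hence the stack stays ordered, and $\mathrm{cut}(i)$ separates the removed sand from the rest. There are at most $n$ pushes in all, and hence at most $n$ iterations of the while-loop. With Lemma 1 this proves the following.

**Theorem 1** *For $n$ ordered points with nonnegative weights, Figures 1 and 2 find the norms of the $L_2$ increasing isotonic regressions of all prefixes in $\Theta(n)$ total time. A regression of the first $m$ points can then be recovered in $\Theta(m)$ time, for any $m$.* □

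### 3.2 $L_1$ Prefix Isotonic Regression

Here a record $(b,c)$ is sand of mass $c$, all at height $b$. The records are kept in one binary heap, and pop removes a highest record. In Figure 3 we pop records until the quota is met and then put back the excess.

```
{r: mass still to be removed}

push (y_i, 2w_i);  r = r_i
while (r > 0) do
    (b,c) = pop
    r = r − c
endwhile
cut(i) = b
push (b, −r)
```

**Figure 3: Step $i$ for $L_1$**

**Theorem 2** *For $n$ ordered points with nonnegative weights, Figures 1 and 3 find the norms of the $L_1$ increasing isotonic regressions of all prefixes in $\Theta(n\log n)$ total time. A regression of the first $m$ points can then be recovered in $\Theta(m)$ time, for any $m$.*

*Proof:* Figure 3 removes mass exactly $r_i$, all at height at least $b$, and leaves nothing above $b$. So Lemma 1 applies. There are at most $2n$ pushes and hence at most $2n$ pops, giving $O(n\log n)$ time.

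That this bound is attained follows from Stout's reduction from sorting [8]. Given distinct $a_1,\ldots,a_N\in(0,1)$, take the (value, weight) pairs

$$(1,N+1),\ (a_1,1),\ \ldots,\ (a_N,1),$$

followed by $N$ copies of $(0,2)$. After $N+1$ steps the pile has mass 1 at height 1 and mass 2 at each $a_j$. Each later step removes mass 2, so the $k$th of them cuts halfway through the batch of the $k$th largest $a_j$. Figure 3 only compares data values, so it acts as a comparison sort and needs $\Omega(N\log N)$ time in the worst case. □

The same example shows, as in [8], that the $L_1$ prefix problem itself is as hard as sorting if the last value of each prefix regression must be reported. When step $m$ cuts through the batch of $a_j$, equality in (4) for its two halves forces $z_m=a_j$ in every optimal fit.

## 4 Unimodal Regression

A fit is unimodal if and only if, for some $m\in\{1,\ldots,n\}$,

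$$z_1\le\cdots\le z_m \qquad\text{and}\qquad z_{m+1}\ge\cdots\ge z_n.$$

No condition joins the two parts, since the larger of $z_m$ and $z_{m+1}$ serves as the peak. (For $m=n$ the second part is empty.) For fixed $m$ the parts can therefore be optimized separately. This standard reduction [4, 8, 9] gives Figure 4.

```
{energyl(i): energy after processing points 1, 2, ..., i}
{energyr(i): energy after processing points n, n−1, ..., i}

run Figure 1 on the data, and again on the reversed data
energyr(n+1) = 0
m = arg max {energyl(i) + energyr(i+1) : 1 ≤ i ≤ n}
recover the increasing regression on 1 ... m
recover the decreasing regression on m+1 ... n
```

**Figure 4: Unimodal Regression**

**Theorem 3** *For $n$ ordered points with nonnegative weights, Figure 4 finds a unimodal regression in*

- *$\Theta(n)$ time for the $L_2$ metric, and*
- *$\Theta(n\log n)$ time for the $L_1$ metric.*

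*Proof:* By Lemma 1, applied in each direction, the best fit that splits after $m$ has norm

$$\sum_{i=1}^n w_iy_i^p-\mathrm{energyl}(m)-\mathrm{energyr}(m+1).$$

The sum does not depend on $m$, so Figure 4 chooses a best split. Theorems 1 and 2 give the time for the two passes, and everything else takes linear time. □

## 5 Final Comments

The proof of optimality is Equation (2) together with the two inequalities in (4). The rest is data structure bookkeeping and the choice of a split.

Equation (2) is a form of Taylor's formula. The batch is the second derivative of the loss, viewed as a measure, and the quota is the slope of the loss at the top of the range. This is why $L_1$ gives a point mass and $L_2$ a uniform layer.

It also explains the agreement with dynamic programming. Applying the charges in (4) to fits bounded above by $t\in[0,1]$ shows that the best such fit of the first $m$ points is $\min(\hat y_j,t)$, with norm $\sum_{i\le m}w_iy_i^p-\int_{\text{pile}}\min(h,t)$. So the pile is the second derivative of the kind of value function studied in [7]. That function records how much sand lies at each height, but not when each grain arrived or when it left. Keeping those two times in the analysis is what allows optimality to be checked one grain at a time.

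## References

[1] Ayer, M., Brunk, H.D., Ewing, G.M., Reid, W.T. and Silverman, E. (1955), "An empirical distribution function for sampling with incomplete information", *Ann. Math. Statist.* **26**, pp. 641–647.

[2] Barlow, R.E. and Brunk, H.D. (1972), "The isotonic regression problem and its dual", *J. Amer. Statist. Assoc.* **67**, pp. 140–147.

[3] Best, M.J. and Chakravarti, N. (1990), "Active set algorithms for isotonic regression; a unifying framework", *Math. Programming* **47**, pp. 425–439.

[4] Bro, R. and Sidiropoulos, N.D. (1998), "Least squares algorithms under unimodality and non-negativity constraints", *J. Chemometrics* **12**, pp. 223–247.

[5] Cormen, T.H., Leiserson, C.E., Rivest, R.L. and Stein, C. (2009), *Introduction to Algorithms*, 3rd ed., MIT Press, Chapter 6.

[6] Jordan, A.I., Mühlemann, A. and Ziegel, J.F. (2019), "Optimal solutions to the isotonic regression problem", arXiv:1904.04761.

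[7] Rote, G. (2019), "Isotonic regression by dynamic programming", *2nd Symposium on Simplicity in Algorithms*, OASIcs **69**, pp. 1:1–1:18.

[8] Stout, Q.F. (2000), "Optimal algorithms for unimodal regression", *Computing Science and Statistics* **32**.

[9] Stout, Q.F. (2008), "Unimodal regression via prefix isotonic regression", *Computational Statistics and Data Analysis* **53**, pp. 289–297.

[10] USACO Guide, "Slope trick" (module by B. Qi), usaco.guide/adv/slope.

[11] Yu, Z., Chen, X. and Li, X. (2020), "A dynamic programming approach for generalized nearly isotonic optimization", arXiv:2011.03305.
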